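# Statistical–Computational Gaps in the Geometric SBM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a geometric embedding closes the gap between statistically possible and computationally feasible community recovery. We study the Geometric Stochastic Block Model (GSBM) in the plane, with any number of vertex types and any connection kernel of finite range. The answer depends on how the vertices are placed.

For Poisson locations there is no gap at any intensity. A linear-time algorithm comes arbitrarily close to the optimal accuracy without side information, and the optimal accuracy is continuous in the intensity. If the model has symmetries, these statements concern relative labels within any bounded distance.

For lattice locations, we give one fixed kernel under which two communities can be recovered exactly, yet beating a random guess is as hard as decoding random linear codes. With noisy observations and logarithmic degrees, we find the sharp threshold for exact recovery and show that hardness persists at every signal strength. Under the same decoding assumption, one step of a planar cellular automaton with the same rule at every cell is a one-way function.

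## 1 Introduction

In the Stochastic Block Model (SBM) [22], each vertex carries a hidden label, and edges are drawn independently with probabilities that depend on the labels. A central discovery about this model is that recovering the labels can be possible and yet appear intractable. With bounded degrees and sufficiently many communities, exhaustive search succeeds at parameters where no efficient algorithm is known [3, 10]. The optimal accuracy is also predicted to jump as the signal grows [13]. Such a separation between statistics and computation is called a *statistical–computational gap*.

Geometric models have so far behaved differently. Sankararaman and Baccelli [24] placed the vertices at the points of a Poisson process and made edge probabilities depend on distance. For the resulting Geometric Stochastic Block Model (GSBM), with two communities and logarithmic degrees, Gaudio, Niu, and Wei [19] reached the exact recovery threshold in linear time. They attributed this efficiency to the local interactions of the model, and proposed studying more communities and other spatial inference problems. Later work has reached the threshold efficiently in increasingly general models [9, 17, 18, 21].

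For bounded degrees, the broadest result we know of is due to El Alaoui and Montanari [14]. On amenable graphs such as grids, local algorithms are asymptotically optimal if each label is revealed with probability $\varepsilon$, for almost every $\varepsilon>0$. Revealing labels changes the problem, however. This leaves the question of whether geometry alone rules out a gap.

We show that it does not, and that *random* geometry does. For Poisson locations in the plane, a local algorithm is asymptotically optimal for every kernel, every number of types and every intensity. The optimal accuracy never jumps. For lattice locations, we construct a model in which exact recovery is possible but no efficient algorithm beats a random guess, unless random linear codes can be decoded efficiently. This model has independent uniform types, and its kernel is translation invariant, has bounded range, and does not depend on the size of the graph. The same kernel on Poisson points has no gap. To our knowledge, both results are the first of their kind.

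The difference is that a Poisson process tolerates extra vertices. A square of side $R$ can absorb any constant multiple of $R$ additional points without becoming atypical, while the labels along its boundary carry only $O(R)$ bits. We use this to show that distant information is useless. A lattice has no such freedom, and it supports exact conservation laws along its rows and columns. We arrange these laws so that the random types themselves write down a random linear code.

**Notation and organization.** We write $[k]=\{1,\dots,k\}$ and $\Lambda_R=[-R,R]^d$. The symbol $|\cdot|$ denotes cardinality or volume, and $d_{\rm TV}$ denotes total variation distance. Logarithms are natural.

Section 2 defines the models and states the results. Section 3 gives the algorithms and outlines the proofs. Section 4 treats Poisson locations. Sections 5 and 6 prove the statistical and computational results for the lattice. Section 7 discusses further related work, and Section 8 lists open questions.

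## 2 Model and main results

**Definition 2.1.** Fix $d,k,r\in\mathbb N$ and a probability vector $\pi$ on $[k]$ with positive entries. A *kernel* is a family of measurable functions $P_{ij}:\mathbb R^d\to[0,1]$, for $i,j\in[k]$, such that $P_{ij}(y)=P_{ji}(-y)$ and $P_{ij}(y)=0$ for $\|y\|>r$. For an integer $L>2r$ and $n=L^d$, a graph $G$ on the torus $\mathbb R^d/L\mathbb Z^d$ is sampled as follows.

1. The vertex set $V$ is either a Poisson process of intensity $\lambda$ (*Poisson locations*) or $\mathbb Z_L^d$ (*lattice locations*).
2. Each vertex $u$ receives an independent *type* $x(u)\sim\pi$.
3. Each pair $\{u,v\}$ is joined independently with probability $P_{x(u)x(v)}(u-v)$, where $u-v$ is the shortest displacement on the torus.

An estimator knows $(\pi,P)$ and observes the locations and edges. We speak of types because, in Section 2.2, a community will be a union of types.

### 2.1 Poisson locations.

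Two types $i\ne i'$ with $P_{ij}=P_{i'j}$ almost everywhere for all $j$ can be merged without changing the law of $G$. We assume there are no such pairs. Following [17], a permutation $\omega$ of $[k]$ is *permissible* if $\pi_{\omega(i)}=\pi_i$ and $P_{\omega(i)\omega(j)}=P_{ij}$ almost everywhere for all $i,j$. No estimator can tell $x$ from $\omega\circ x$, so we consider quantities on which the two agree.

**Definition 2.2 (Target).** A *target* assigns to each vertex $u$ a value $\phi(u)$ in a countable set, by a measurable translation-invariant rule that reads only the locations and types within distance $r$ of $u$. The values must be unchanged when $x$ is replaced by $\omega\circ x$ for a permissible $\omega$. The *accuracy* of an estimator $\widehat\phi$ is
$$\operatorname{acc}(\widehat\phi)=\frac1{\lambda n}\,\mathbb E\sum_{u\in V}\mathbf 1\{\widehat\phi(u)=\phi(u)\}.$$

Suppose that only the identity is permissible, as happens whenever the entries of $\pi$ are distinct. Then $\phi(u)=x(u)$ is a target, and we have the usual problem of labeling the whole graph. In every model, the list recording which vertices within distance $r$ share the type of $u$ is a target. Here $r$ may be any large constant.

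**Theorem 2.3 (No gap for Poisson locations).** *Fix $\pi$, $P$ and a target $\phi$. If $d\le2$, there is a continuous function $\alpha:(0,\infty)\to[0,1]$ such that the following hold for every $\lambda>0$.*

1. *Every estimator satisfies $\limsup_{n\to\infty}\operatorname{acc}(\widehat\phi)\le\alpha(\lambda)$.*
2. *For every $\varepsilon>0$, there is an algorithm with expected running time $O(n)$ and accuracy at least $\alpha(\lambda)-\varepsilon$ for all large $n$.*

*If $d\ge3$, there is a function $\alpha$ for which both statements hold at almost every $\lambda$.*

Arithmetic operations and evaluations of $P$ and $\phi$ are counted at unit cost. The theorem needs no regularity of the kernel, and it includes any critical intensities in the plane.

### 2.2 Lattice locations.

**Definition 2.4 (Parity model).** Let $V=\mathbb Z_L^2$, where $L>170$ is prime. A type is a uniformly random triple $(s,z,h)$, where $s\in\mathbb F_2^4$, $z\in\mathbb F_2^5$, and $h=(h_1,\dots,h_5)$ consists of five tables $h_j:\mathbb F_2^4\to\mathbb F_2$. We write $h_j(u)[p]$ for entry $p$ of the $j$th table of $u$, and also list the 80 table entries as $h^{(6)},\dots,h^{(85)}$. The *community* of $u$ is $\sigma_0(u)=(-1)^{s_1(u)}$.

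With step lengths $\ell_j=j$, define the *signal bits*
$$\begin{aligned}
Y^s_j(u)&=s_j(u)+s_j(v), && v=u+(\ell_j,0),\quad 1\le j\le4,\\
Y^z_j(u)&=z_j(u)+z_j(v)+h_j(u)[s(v)]+h_j(v)[s(u)], && v=u+(0,\ell_j),\quad 1\le j\le5,\\
Y^h_j(u)&=h^{(j)}(u)+h^{(j)}(v), && v=u+(0,\ell_j),\quad 6\le j\le85.
\end{aligned}\tag{1}$$
Each signal bit belongs to a different pair $\{u,v\}$. We call these pairs *visible*. All other pairs are never joined.

- In the *noiseless model*, a visible pair is joined exactly when its signal bit is $1$.
- In the *noisy model*, with constants $\tau>0$ and $a,b\in(0,1)$, each visible pair is sampled an independent $\mathrm{Poisson}(\tau\log n)$ number of times. Each sample independently shows an edge with probability $a$ if the signal bit is $1$, and with probability $b$ otherwise. All samples are observed.

The noiseless model is an instance of Definition 2.1 with $k=2^{89}$ and $r=85$. The noisy model has logarithmic degrees and uses the sampling scheme of [12]. Each expression in (1) is symmetric in $u$ and $v$. After stretching the vertical axis by $2^{1/4}$, the edge probabilities therefore depend only on the two types and the distance.

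For $\widetilde\sigma:V\to\{\pm1\}$, let $A(\widetilde\sigma,\sigma_0)$ be the fraction of vertices on which $\widetilde\sigma$ and $\sigma_0$ agree, maximized over a global sign. *Exact recovery* means $\mathbb P(A=1)\to1$. A random guess achieves $A=1/2+o(1)$.

**Theorem 2.5 (Exact recovery).** *Exact recovery is possible in the noiseless parity model. In the noisy model it is possible if*
$$2\tau\Big(1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\Big)>1.\tag{2}$$
*If the reverse strict inequality holds, every estimator has $\mathbb P(A=1)\to0$.*

Let $\mathrm{SD}(N,w)$ denote syndrome decoding at rate $1/2$. The input is a uniform matrix $H\in\mathbb F_2^{N/2\times N}$ together with $H\mathbf e$, where $\mathbf e$ is a uniform vector of weight $w$. The task is to find a vector of weight $w$ with that syndrome.

**Theorem 2.6 (Hardness).** *Consider the noiseless parity model, or the noisy model with any $\tau,a,b$. Suppose an algorithm runs in time $T$ and satisfies*
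$$\mathbb P\big(A(\widetilde\sigma,\sigma_0)\ge\tfrac12+\varepsilon\big)\ge\varepsilon\qquad\text{for some }\varepsilon\ge n^{-1/6}.$$
*Then, for every $1\le w\le L/4$, the problem $\mathrm{SD}(10L,w)$ can be solved with probability $\Omega(\varepsilon^3)$ in time $T\cdot\operatorname{poly}(L)\cdot\exp(O(w^2/L))$.*

The following is a fixed-weight form of the low-noise Learning Parity with Noise assumption, which underlies Alekhnovich's cryptosystem [5].

**Assumption 2.7.** No randomized polynomial-time algorithm solves $\mathrm{SD}(N,\lceil\sqrt N\rceil)$ with inverse-polynomial probability for infinitely many $N$.

Under this assumption, every polynomial-time estimator has agreement $1/2+o(1)$ with high probability, however far the parameters lie above (2).

The reduction also indicates the precise scale of the difficulty. Row-by-row dynamic programming computes the posterior marginals of any planar lattice model in time $2^{O(\sqrt n)}$. If $T=2^{o(\sqrt n)}$ were possible in Theorem 2.6, choosing $\log(TL)\ll w\ll L$ would give a decoder running in time $2^{o(w)}$. The known information-set decoders need time $2^{(1+o(1))w}$ in this range [11].

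Finally, set every $\ell_j=1$ in (1) and allow any $L\ge15$. The map $\mathsf F_L:x\mapsto(Y^s,Y^z,Y^h)$ is then one step of a cellular automaton on $\mathbb Z_L^2$ with alphabet $\{0,1\}^{89}$. Every cell applies the same rule to itself and two nearest neighbors.

**Theorem 2.8 (A one-way cellular automaton).** *Under Assumption 2.7, no randomized polynomial-time algorithm finds a preimage of $\mathsf F_L(x)$, for uniform $x$, with inverse-polynomial probability for infinitely many $L$.*

## 3 Recovery algorithms

### 3.1 Poisson locations.

The algorithm computes exact posteriors in windows of constant size.

> **Algorithm 1** `Local Posterior`
>
> **Input:** $G$ and an integer $R\ge2r+1$.
>
> For each $c\in\mathbb Z_L^d$:
> 1. Let $U=V\cap(c+\Lambda_{R+r})$.
> 2. Compute the posterior probability of every assignment of types to $U$, given the edges and non-edges inside $U$.
> 3. For each vertex $u\in c+[0,1)^d$, let $\widehat\phi(u)$ be a most likely value of $\phi(u)$.

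A window costs $k^{|U|}\operatorname{poly}(|U|)$ operations. Since $|U|$ is Poisson with constant mean, the expected running time is $O(n)$.

### 3.2 Lattice locations.

This subsection uses only that each $\ell_j$ is coprime to $L$, so it also applies to $\mathsf F_L$. The pairs with a given step form a single cycle in each row or column. Hence the bits $Y^s$ determine $s$ up to one element of $\mathbb F_2^4$ per row.

Summing $Y_j^z$ over a column $c$ cancels $z$ and gives
$$\sum_{u\in c}Y^z_j(u)=\sum_{u\in c}g_j(u)[s(u)],\qquad g_j(u):=h_j\big(u+(0,\ell_j)\big)+h_j\big(u-(0,\ell_j)\big).\tag{3}$$
The tables $g_j$ can be computed from the bits $Y^h$ of that column, by adding those bits along each cycle starting from row $0$.

A candidate $s':V\to\mathbb F_2^4$ *passes* column $c$ if all five equations (3) hold with $s'$ in place of $s$. A *class* of a column is the set of its vertices whose row lies in a given coset of $2\mathbb Z_L$. There is one class if $L$ is odd, and there are two if $L$ is even. We call $s$ *generic* if it takes at least three values on every class of every column. This fails with probability at most $2L\binom{16}2 8^{-L/2}$.

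**Lemma 3.1.** *The arrays $(g_j(u))_{u\in c}$ are independent over $j$ and $c$, and independent of $s$. Each is uniform among the arrays of tables that sum to zero on every class. Given a generic $s$, a candidate that differs from $s$ somewhere on $c$ passes $c$ with probability $1/32$.*

*Proof.* Independence is immediate from the definition. For each table entry, the kernel of the linear map $h_j\mapsto g_j$ consists of the functions invariant under a shift by $2\ell_j$. These are the functions that are constant on classes. The image lies in the subspace with zero sum on each class, and counting dimensions shows that it equals this subspace.

The candidate $s'$ satisfies the $j$th equation exactly when
$$\sum_{u\in c}\big(g_j(u)[s(u)]+g_j(u)[s'(u)]\big)=0.$$
This functional vanishes on the whole subspace only if the vector $\mathbf 1_{s(u)}+\mathbf 1_{s'(u)}\in\mathbb F_2^{16}$ is constant on every class. On a class containing a disagreement, that vector would have weight two, so $s$ would take at most two values there. For generic $s$, each of the five equations therefore holds independently with probability $1/2$. ∎

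In the noisy model, let $o_{uv}$ record the numbers of edges and non-edges seen on $\{u,v\}$. Its law is $\mu_1=\mathrm{Poisson}(\tau\log n\,[a,1-a])$ or $\mu_0=\mathrm{Poisson}(\tau\log n\,[b,1-b])$, according to the signal bit.

> **Algorithm 2** `Exhaustive Decode`
>
> 1. Estimate each vertical signal bit by maximum likelihood from its own samples.
> 2. Form the equations (3) from these estimates. Let $\operatorname{fail}(s')$ be the number of columns that $s'$ does not pass.
> 3. Find $s'$ maximizing
> $$\operatorname{Score}(s')=\frac12\sum_{j=1}^4\ \sum_{u\in V,\ v=u+(\ell_j,0)}\log\mu_{s'_j(u)+s'_j(v)}(o_{uv})-(\log128)\operatorname{fail}(s').$$
> 4. Return $\widetilde\sigma=(-1)^{s'_1}$.

### 3.3 Proof outline.

**Poisson locations.** We compare Algorithm 1 with a genie who also knows the types along the boundary of the window. If the genie can better predict the edges of a newly added vertex, then adding that vertex reveals information about the boundary. The boundary has entropy $O(R^{d-1})$, so this can continue only over a range of intensities of length $O(1/R)$. In the plane, changing the intensity by any constant multiple of $1/R$ preserves typical behavior. The genie therefore has no advantage in predicting new edges. Since many new vertices would reveal the target, the genie has no advantage in estimating it either.

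**Lattice locations.** The rows leave $4L$ bits undetermined, and the columns impose $5L$ random equations, so the solution is unique. Each row selects one of 16 entries from each of its tables. We read this selection as either no error or a single error among 15 coordinates of a linear code. The equations (3) then become the syndrome equations of a uniformly random code.

## 4 Poisson locations: Proof of Theorem 2.3

We work with the model on all of $\mathbb R^d$, and write $\mathbb E_t$ for expectation at intensity $t$. The default intensity is $\lambda$. Let $S_R=\Lambda_{R+r}\setminus\Lambda_R$, and define three $\sigma$-fields:

- $\mathcal G_R$ is generated by the locations and edges inside $\Lambda_{R+r}$;
- $\mathcal W_R$ is generated by $\mathcal G_R$ and the types in $S_R$;
- $\mathcal F_R$ is generated by all locations, all edges, and the types outside $\Lambda_R$.

The fields $\mathcal G_R$ increase to a limit $\mathcal G_\infty$, and the fields $\mathcal F_R$ decrease to a limit $\mathcal F_\infty$. Neither limit depends on where the boxes are centered.

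Let $X$ be a function of the locations and types in $\Lambda_{R+r}$ and of independent randomness. Since the kernel has range $r$, Bayes' formula gives
$$\operatorname{Law}(X\mid\mathcal F_R)=\operatorname{Law}(X\mid\mathcal W_R).\tag{4}$$
We measure the value of the boundary types by
$$\Delta_R(X)=d_{\rm TV}\big(\operatorname{Law}(X\mid\mathcal W_R),\operatorname{Law}(X\mid\mathcal G_R)\big).$$

A *probe* at $y$ is an additional vertex with an independent type, joined to the other vertices according to $P$. Let $\mathcal N_y$ be its set of neighbors, encoded as a binary string by listing the vertices within distance $r$ of $y$ in lexicographic order. Set
$$J_R=\frac1{|\Lambda_R|}\int_{\Lambda_R}\Delta_R(\mathcal N_y)^2\,dy.$$
By Bayes' formula, $J_R$ is a function of the configuration in $\Lambda_{R+r}$, and this function does not depend on the intensity.

### 4.1 The boundary does not help to predict a probe.

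The first lemma adapts the entropy argument of [14], with added vertices in place of revealed labels.

**Lemma 4.1.** *There is a constant $C=C(d,k,r)$ such that $\int_0^{t_1}\mathbb E_t[J_R]\,dt\le Ct_1/R$ for all $t_1>0$ and $R\ge1$.*

*Proof.* For a finite set $U\subset\Lambda_{R+r}$, consider the model with vertex set $U$. Let $Z$ be the list of types in $U\cap S_R$, and let $\mathsf H(U)$ be the conditional entropy of $Z$ given the edges. Put $\psi(t)=\mathbb E_t\mathsf H(U)$ with $U=V\cap\Lambda_{R+r}$. Since $0\le\mathsf H(U)\le|U|\log k$, we may differentiate the Poisson series term by term:
$$\psi'(t)=\int_{\Lambda_{R+r}}\mathbb E_t\big[\mathsf H(U\cup\{y\})-\mathsf H(U)\big]\,dy.$$
For $y\in S_R$, the increment is at most $\log k$. For $y\in\Lambda_R$, it equals $-I(Z;\mathcal N_y\mid\text{edges})$. By Pinsker's inequality, this is at most $-2\,\mathbb E[\Delta_R(\mathcal N_y)^2\mid U]$. Thus
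$$\psi'(t)\le|S_R|\log k-2|\Lambda_R|\,\mathbb E_t[J_R].$$
Integrate, and use $\psi(0)=0$, $\psi(t_1)\ge0$ and $|S_R|/|\Lambda_R|=O(1/R)$. ∎

**Lemma 4.2.** *For each $\lambda$ there is a constant $\delta(\lambda)$ such that, as $R\to\infty$, we have $J_R\to\delta(\lambda)$ in $L^2$ and $\mathbb E\Delta_R(\mathcal N_y)^2\to\delta(\lambda)$ for every fixed $y$.*

*Proof.* Let $\mathcal G_M^y$, $\mathcal F_M^y$ and $\Delta_M^y$ be defined using boxes centered at $y$. By forward and backward martingale convergence and Scheffé's lemma, the laws of $\mathcal N_y$ given $\mathcal G_M^y$ and $\mathcal F_M^y$ converge in expected total variation to its laws given $\mathcal G_\infty$ and $\mathcal F_\infty$. Let $\epsilon_M\to0$ be the sum of the two expected distances. By stationarity, it does not depend on $y$. Define
$$\delta(\lambda)=\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(\mathcal N_0\mid\mathcal F_\infty),\operatorname{Law}(\mathcal N_0\mid\mathcal G_\infty)\big)^2.$$
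Then $|\mathbb E\Delta_M^y(\mathcal N_y)^2-\delta(\lambda)|\le2\epsilon_M$.

If $y+\Lambda_M\subseteq\Lambda_R$, then $\mathcal G_M^y\subseteq\mathcal G_R\subseteq\mathcal G_\infty$ and $\mathcal F_\infty\subseteq\mathcal F_R\subseteq\mathcal F_M^y$. For any three nested $\sigma$-fields, Jensen's inequality bounds the expected distance between the first and second conditional laws by that between the first and third. Together with (4) and the triangle inequality, this gives
$$\mathbb E\big|\Delta_R(\mathcal N_y)-\Delta_M^y(\mathcal N_y)\big|\le2\epsilon_M.$$
This proves the claim for fixed $y$.

The field $y\mapsto\Delta_M^y(\mathcal N_y)^2$ is bounded and stationary, and has finite range of dependence. Its average over $\Lambda_R$ therefore converges in $L^2$ to its mean. Hence $\limsup_R\mathbb E|J_R-\delta(\lambda)|\le6\epsilon_M$. Let $M\to\infty$, and note that $0\le J_R\le1$. ∎

The next step follows the principle of Imry and Ma [23] and Aizenman and Wehr [4]: in two dimensions, fluctuations in the bulk can outweigh the boundary.

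**Proposition 4.3.** *We have $\delta(\lambda)=0$ for almost every $\lambda$. If $d\le2$, then $\delta(\lambda)=0$ for every $\lambda>0$.*

*Proof.* Lemmas 4.1 and 4.2 and bounded convergence give $\int_0^{t_1}\delta(t)\,dt=0$. This proves the first claim.

Now let $d\le2$, and fix $\lambda$ and $K>0$. For $t\in[\lambda,\lambda+K/R]$, the law of the configuration in $\Lambda_{R+r}$ at intensity $t$ has a density with respect to its law at intensity $\lambda$. The second moment of this density is
$$\exp\big(|\Lambda_{R+r}|(t-\lambda)^2/\lambda\big)\le\exp\Big(\frac{K^2(2R+2r)^d}{\lambda R^2}\Big),$$
which stays bounded as $R\to\infty$. By Cauchy–Schwarz and Lemma 4.2, $\mathbb E_t[J_R]\to\delta(\lambda)$ uniformly over these $t$. Lemma 4.1 now yields
$$\frac KR\big(\delta(\lambda)-o(1)\big)\le\frac{C(\lambda+K/R)}R.$$
Thus $\delta(\lambda)\le C\lambda/K$, and $K$ was arbitrary. ∎

### 4.2 Probes determine the target.

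Let $Q=[0,1)^d$, and let $\Phi$ be the list of values $\phi(u)$ for $u\in V\cap Q$, in lexicographic order. Put $B=\Lambda_{r+1}$ and $B^+=\Lambda_{2r+1}$. Add probes at independent uniform points $y_1,y_2,\dots$ of $B^+$, joining them also to one another according to $P$. Let $T_m$ record $y_m$ and its neighbors among $V$ and the earlier probes.

**Lemma 4.4.** *Almost surely, $\Phi$ is a measurable function of $V\cap\Lambda_{3r+1}$ and $(T_m)_{m\ge1}$.*

*Proof.* We may assume $k\ge2$. Call a quantity *observable* if it is almost surely such a function. Define
$$F(y,i)=\big(P_{ij}(y-\cdot)\big)_{j\in[k]}\in L^2(\mathbb R^d\times[k],\ \mathrm{Leb}\otimes\pi).$$
There are constants $c_0,C_0>0$ such that $\|F(y,i)\|\le C_0$, and $\|F(y,i)-F(y,i')\|\ge c_0$ for $i\ne i'$. Since translation is continuous in $L^2$, the function $F$ is uniformly continuous in $y$.

Let $U$ be the set of vertices and probes in $B$, and write $f_u=F(u,x(u))$. For distinct $u,v\in U$, the strong law shows that the fraction of probes adjacent to both converges to $\langle f_u,f_v\rangle/|B^+|$. Hence the following neighborhood distance, of the kind used in [26], is observable:
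$$\Gamma(u,v)=\sup_{v'\in U\setminus\{u,v\}}|\langle f_u-f_v,f_{v'}\rangle|.$$
Probes of each type are dense in $B$, so $f_{v'}$ can be made arbitrarily close to $f_u$ or to $f_v$. Consequently,
$$\tfrac12\|f_u-f_v\|^2\le\Gamma(u,v)\le C_0\|f_u-f_v\|.$$

Choose $\eta>0$ so that moving $y$ by at most $\eta$ changes $F$ by at most $\min\{c_0/2,\,c_0^2/(16C_0)\}$. If $\|u-v\|\le\eta$, then $\Gamma(u,v)\le c_0^2/16$ when the types agree, and $\Gamma(u,v)\ge c_0^2/8$ when they differ. Any two points of $U$ with the same type are linked by a chain of probes of that type, with steps of length at most $\eta$. The partition of $U$ into types is therefore observable.

Number the parts in their order of first appearance among the probes, and let $\theta(i)$ be the true type of part $i$. The frequencies of the parts reveal $\pi_{\theta(i)}$. For a box $D$ with rational corners, consider the pairs $(y_{2m-1},y_{2m})$ that lie in $B$, belong to parts $i$ and $j$, have difference in $D$, and are adjacent. Their limiting frequency is
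$$\frac{\pi_{\theta(i)}\pi_{\theta(j)}}{|B^+|^2}\int_D P_{\theta(i)\theta(j)}(y)\,|B\cap(B+y)|\,dy.$$
Since $|B\cap(B+y)|>0$ for $\|y\|\le r$, these limits reveal $P_{\theta(i)\theta(j)}$ almost everywhere.

Take the first permutation $\theta'$ that gives the same permuted prior and kernel as $\theta$. Then $\theta'\theta^{-1}$ is permissible. We have thus recovered the types in $B$ up to a permissible permutation, and this determines $\Phi$. ∎

**Lemma 4.5.** *If $\delta(\lambda)=0$, then $\mathbb E\Delta_R(\Phi)\to0$ as $R\to\infty$.*

*Proof.* Let $R\ge2r+1$. Replacing conditional laws one at a time gives
$$\mathbb E\Delta_R(T_1,\dots,T_m)\le\sum_{j=0}^{m-1}\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(T_{j+1}\mid\mathcal W_R,T_{\le j}),\operatorname{Law}(T_{j+1}\mid\mathcal G_R,T_{\le j})\big).$$
View $q_R=|B^+|^{-1}\int_{B^+}\Delta_R(\mathcal N_y)\,dy$ as a function of the configuration. By Lemma 4.2 and bounded convergence, $\mathbb Eq_R^2\to0$.

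The $j$th term above is the expectation of $q_R$ in the configuration obtained by treating the first $j$ probes as ordinary vertices. With $N_0=|V\cap B^+|$, the law of that configuration has density
$$\frac{N_0(N_0-1)\cdots(N_0-j+1)}{(\lambda|B^+|)^j}$$
with respect to the original law. This density is square integrable and does not depend on $R$. By Cauchy–Schwarz, $\mathbb E\Delta_R(T_1,\dots,T_m)\to0$ for each fixed $m$.

By Lemma 4.4 and martingale convergence, there are functions $\widehat\Phi_m$ of $V\cap\Lambda_{3r+1}$ and $T_1,\dots,T_m$ such that $\mathbb P(\widehat\Phi_m\ne\Phi)\to0$. Since $V\cap\Lambda_{3r+1}$ is $\mathcal G_R$-measurable,
$$\mathbb E\Delta_R(\Phi)\le\mathbb E\Delta_R(T_1,\dots,T_m)+2\,\mathbb P(\widehat\Phi_m\ne\Phi).$$
Let $R\to\infty$ and then $m\to\infty$. ∎

*Proof of Theorem 2.3.* For $R\ge2r+1$, define
$$\alpha_R^-(\lambda)=\frac1\lambda\,\mathbb E\sum_{u\in V\cap Q}\max_p\,\mathbb P(\phi(u)=p\mid\mathcal G_R),$$
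and define $\alpha_R^+(\lambda)$ in the same way with $\mathcal W_R$. The first sequence is nondecreasing in $R$, and the second is nonincreasing by (4). If $\delta(\lambda)=0$, then Lemma 4.5 and Cauchy–Schwarz give
$$0\le\alpha_R^+(\lambda)-\alpha_R^-(\lambda)\le\lambda^{-1}\,\mathbb E\big[|V\cap Q|\,\Delta_R(\Phi)\big]\to0.$$
Set $\alpha(\lambda)=\lim_R\alpha_R^-(\lambda)$.

When $L>2R+3r$, each window of the torus has the same law as a window in $\mathbb R^d$. Algorithm 1 then has accuracy exactly $\alpha_R^-(\lambda)$. Conversely, suppose that an estimator is given all types outside $c+\Lambda_R$ when it labels $c+Q$. The identity (4) holds on the torus as well, so even this estimator has accuracy at most $\alpha_R^+(\lambda)$. Both numbered statements now follow from Proposition 4.3.

Finally, each $\lambda\alpha_R^\pm(\lambda)$ is the Poisson expectation of a function that does not depend on $\lambda$ and is bounded by the number of points. Hence each $\alpha_R^\pm$ is continuous. For $d\le2$, we have $\alpha=\sup_R\alpha_R^-=\inf_R\alpha_R^+$ everywhere. Thus $\alpha$ is both lower and upper semicontinuous. ∎

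## 5 Lattice locations: Proof of Theorem 2.5

### 5.1 The noiseless model.

**Proposition 5.1.** *Suppose every $\ell_j$ is coprime to $L$. With probability $1-2^{-\Omega(L)}$, every assignment of types with the same signal bits as $x$ has the same $s$-coordinate as $x$.*

*Proof.* Condition on a generic $s$. A competing $s'$ must differ from $s$ by a constant on each row, and must pass every column. There are $16^L-1$ candidates, and each differs from $s$ on every column. By Lemma 3.1, some candidate passes all columns with probability at most $16^L32^{-L}=2^{-L}$. ∎

This proves the noiseless part of Theorem 2.5. It also shows that every permissible permutation of the types fixes $s$, since such a permutation preserves all signal bits. Extend the kernel to $\mathbb R^2$ by rounding displacements to the nearest lattice vector. By (1), no two types can be merged, and $\sigma_0$ is a target. Theorem 2.3 therefore applies to the same kernel and the same communities on Poisson points.

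### 5.2 Achievability in the noisy model.

A direct calculation gives
$$\rho:=\sum_o\sqrt{\mu_0(o)\mu_1(o)}=n^{-\tau\left(1-\sqrt{ab}-\sqrt{(1-a)(1-b)}\right)}.$$
Under (2), we have $L\rho\to0$. Condition on a generic $s$. The horizontal observations are then independent of all vertical data, and the vertical data of different columns are independent.

Fix $s'=s+\xi$ with $\xi\ne0$. Let $\partial\xi$ be the set of horizontal pairs whose signal bits differ under $s$ and $s'$. Let $\operatorname{col}(\xi)$ be the number of columns on which $\xi$ is not identically zero. The expectation of $\exp(\operatorname{Score}(s')-\operatorname{Score}(s))$ factors over pairs and columns. Each pair in $\partial\xi$ contributes $\rho$, and each column on which $\xi$ vanishes contributes $1$.

Consider any other column. Each of its $85L$ signal bits is estimated incorrectly with probability at most $\rho$. If all estimates are correct, then $s$ passes. By Lemma 3.1, the column contributes at most
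$$\frac1{32}+\frac1{128}+128\cdot85L\rho\le\frac1{20}$$
for large $L$. Markov's inequality gives
$$\mathbb P\big(\operatorname{Score}(s')\ge\operatorname{Score}(s)\mid s\big)\le\rho^{|\partial\xi|}\,20^{-\operatorname{col}(\xi)}.\tag{5}$$

To sum (5), view $\xi$ as a collection of subsets of the $4L$ horizontal cycles. If the largest subset has size $m$, then $\operatorname{col}(\xi)\ge m$. A nonempty proper subset of a cycle consists of $j\ge1$ arcs and has $2j$ boundary pairs. At most $\binom Ljm^j\le(Lm)^j/j!$ such subsets have size at most $m$.

Give each subset the weight $\rho$ raised to its number of boundary pairs. The subsets of one cycle of size at most $m$, including the empty set, then have total weight at most $\exp(Lm\rho^2)$ if $m<L$. If $m=L$, the total is at most $2\exp(L^2\rho^2)$. With $\epsilon_n=4L^2\rho^2\to0$, the sum of (5) over all $\xi\ne0$ is at most
$$\sum_{m=1}^{L-1}20^{-m}\big(e^{\epsilon_nm}-1\big)+\Big(\frac{16\,e^{\epsilon_n}}{20}\Big)^L=o(1).$$
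Thus Algorithm 2 recovers $s$, and hence $\sigma_0$, with high probability. ∎

### 5.3 Impossibility.

Suppose the left side of (2) is less than $1$, so that $n\rho^2$ is a positive power of $n$. Let
$$o^*=\Big(\big\lfloor\tau\sqrt{ab}\,\log n\big\rfloor,\ \big\lfloor\tau\sqrt{(1-a)(1-b)}\,\log n\big\rfloor\Big).$$
The distribution $\sqrt{\mu_0\mu_1}/\rho$ is a product of two Poisson laws, with mode $o^*$. By Stirling's formula, $\mu_0(o^*)\mu_1(o^*)=\Omega(\rho^2/\log^2n)$.

Fix a set of $\Omega(n)$ vertices at pairwise distances greater than $170$. Call a vertex $u$ in this set a *tie* if all of the following hold:

1. $s_1(u+(1,0))\ne s_1(u-(1,0))$;
2. $h_j(v)[s(u)]=h_j(v)[s(u)+(1,0,0,0)]$ for all $j\in[5]$ and both $v=u\pm(0,j)$;
3. both pairs $\{u,u\pm(1,0)\}$ show the observation $o^*$.

The chosen vertices are ties independently, each with probability $2^{-11}\mu_0(o^*)\mu_1(o^*)$. The number $M$ of ties therefore tends to infinity in probability.

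Flipping $s_1(u)$ at a tie exchanges the signal bits of the two pairs in condition 3, and changes no other signal bit. It preserves both the likelihood and the set of ties. Given the observations, the assignments of types thus split into groups of $2^M$ equally likely members with distinct community labelings. An estimator is correct up to sign on at most two members of a group. Hence $\mathbb P(A=1)\le\mathbb E[2^{1-M}]\to0$. ∎

This obstruction involves one vertex at a time. The parity model therefore has the local to global amplification property of [19] in the statistical sense. The next section shows that no efficient algorithm can provide the initial labeling that amplification requires.

## 6 Hardness: Proofs of Theorems 2.6 and 2.8

Throughout this section, $L\ge15$, every $\ell_j$ is coprime to $L$, and $N=10L$. Split $[N]$ into consecutive groups of 15 coordinates, where the last group may be smaller. Call $\mathbf e\in\mathbb F_2^N$ *spread* if it has at most one nonzero coordinate in each group.

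### 6.1 Simulating the graph from a syndrome.

**Lemma 6.1.** *There is a randomized polynomial-time procedure that takes $H\in\mathbb F_2^{5L\times N}$, $\mathbf y\in\mathbb F_2^{5L}$ and $u,v\in\mathbb Z_L^2$, and outputs signal bits $Y$ and a sign $\chi$, with the following properties. Let $H$ be uniform.*

1. *If $\mathbf y=H\mathbf e$ for a fixed spread vector $\mathbf e$, then $(Y,\chi)$ has exactly the law of $(Y,\sigma_0(u)\sigma_0(v))$ under uniform types.*
2. *If $\mathbf y$ is uniform and independent of $H$, and $u,v$ lie in different rows, then $\chi$ is uniform and independent of $Y$.*

*Proof.* Choose a set $I$ of four rows containing rows $0$ and $1$ and the rows of $u$ and $v$. Pad $H$ with fresh uniform columns until it has $15(L-4)$ columns, and regard $\mathbf e$ as padded with zeros. Assign the groups of coordinates to the rows outside $I$. We can then index the columns of $H$ by pairs $(i,p)$, with $i\notin I$ and $p\in\mathbb F_2^4\setminus\{0\}$. Index the rows of $H$ by pairs $(c,j)\in\mathbb Z_L\times[5]$, and set $H_{(c,j),(i,0)}=0$.

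The procedure has four steps.

*Step 1.* Sample $\widetilde s:\mathbb Z_L^2\to\mathbb F_2^4$ uniformly. Set $\chi=(-1)^{\widetilde s_1(u)+\widetilde s_1(v)}$.

*Step 2.* For each vertex $(c,i)$ with $i\notin I$ and each $j\in[5]$, sample a uniform bit $\zeta_j(c,i)$. Define the table
$$g_j(c,i)\big[\widetilde s(c,i)+p\big]=\zeta_j(c,i)+H_{(c,j),(i,p)},\qquad p\in\mathbb F_2^4.\tag{6}$$

*Step 3.* Sample $h$ uniformly among the arrays that produce these tables through (3), and let $g$ be given by (3) on the rows in $I$ as well. This is a linear algebra problem. It is always solvable by Lemma 3.1, because $I$ meets every coset of $2\mathbb Z_L$.

*Step 4.* Compute $Y^s$ from $\widetilde s$ and $Y^h$ from $h$. Independently for each $(c,j)$, sample the bits $Y_j^z(c,\cdot)$ uniformly subject to
$$\sum_iY^z_j(c,i)=\sum_ig_j(c,i)[\widetilde s(c,i)]+\mathbf y_{(c,j)}.\tag{7}$$

Given $\widetilde s$, the tables in (6) are independent and uniform. Step 3 takes a uniform preimage of them under a surjective linear map. Hence $h$ is uniform and independent of $\widetilde s$.

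Suppose that $\mathbf y=H\mathbf e$ with $\mathbf e$ spread. Let $p_i$ be the position of the nonzero coordinate in the group of row $i$. Set $p_i=0$ if there is none or if $i\in I$. Define $s(c,i)=\widetilde s(c,i)+p_i$. Then $(s,h)$ is uniform, $s$ gives the same bits $Y^s$ as $\widetilde s$, and $s$ agrees with $\widetilde s$ at $u$ and $v$. By (6), the right side of (7) equals
$$\sum_ig_j(c,i)[\widetilde s(c,i)]+\sum_{i\notin I}H_{(c,j),(i,p_i)}=\sum_ig_j(c,i)[s(c,i)].$$
Under uniform types, the differences of $z_j$ along the cycle of a column are uniform among vectors of even weight. Given $(s,h)$, the bits $Y^z$ are therefore uniform subject to (3). This is the law sampled in Step 4, which proves the first property.

If $\mathbf y$ is uniform and independent of $H$, then $Y^z$ is uniform and independent of $(\widetilde s,h)$. Flipping $\widetilde s_1$ on the entire row of $u$ then preserves the joint law of $(\widetilde s,h,Y^z)$. It leaves $Y$ unchanged and negates $\chi$. This proves the second property. ∎

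### 6.2 From distinguishing to decoding.

We use the Goldreich–Levin theorem [20] in the following form. Suppose a randomized procedure $\mathcal O$ with values in $[-1,1]$ satisfies $\mathbb E[\mathcal O(\mathbf q)(-1)^{\langle\mathbf q,\mathbf e\rangle}]\ge\gamma$ for uniform $\mathbf q\in\mathbb F_2^N$. Then $\operatorname{poly}(N,1/\gamma)$ time and calls to $\mathcal O$ suffice to output a list that contains $\mathbf e$ with probability at least $1/2$. The first half of the next proof is the argument of Fischer and Stern [16].

**Lemma 6.2.** *Let $\mathcal D$ be a randomized procedure with values in $[-1,1]$. Suppose that, for every spread $\mathbf e$,*
$$\mathbb E\,\mathcal D(H,H\mathbf e)-\mathbb E\,\mathcal D(H,\mathbf y)\ge\gamma>0,$$
*where $H$ and $\mathbf y$ are independent and uniform. Then, for $1\le w\le N/40$, the problem $\mathrm{SD}(N,w)$ can be solved with probability at least $\gamma/16$, using $\operatorname{poly}(N,1/\gamma)\exp(15w^2/N)$ time and calls to $\mathcal D$.*

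*Proof.* First let $\mathbf e\ne0$ be spread. Given $(H,H\mathbf e)$, define $\mathcal O(\mathbf q)=\mathcal D(H+\mathbf c\mathbf q^{\mathsf T},H\mathbf e)$, where $\mathbf c$ is a fresh uniform vector. For fixed $\mathbf q$, the matrix $H'=H+\mathbf c\mathbf q^{\mathsf T}$ is uniform and independent of $\mathbf c$, and
$$H\mathbf e=H'\mathbf e+\langle\mathbf q,\mathbf e\rangle\,\mathbf c.$$
The second input to $\mathcal D$ is thus the syndrome of $\mathbf e$ under $H'$ when $\langle\mathbf q,\mathbf e\rangle=0$, and an independent uniform vector otherwise. Averaged over $H$, the correlation of $\mathcal O$ with $(-1)^{\langle\mathbf q,\mathbf e\rangle}$ is at least $\gamma/2$. It is therefore at least $\gamma/4$ for at least a $\gamma/4$ fraction of matrices. The Goldreich–Levin list contains $\mathbf e$ with probability at least $\gamma/8$, and we check the weight and syndrome of each entry.

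For a general $\mathbf e$ of weight $w$, permute the columns of $H$ uniformly at random. The correspondingly permuted error is spread with probability at least
$$\prod_{j<w}\Big(1-\frac{15j}N\Big)\ge\exp(-15w^2/N).$$
Run the procedure above with $\lceil\exp(15w^2/N)\rceil$ independent permutations. With probability at least $1/2$, one of them makes the error spread. The first such permutation is independent of $H$, so its permuted matrix is uniform. The overall success probability is at least $\gamma/16$. ∎

*Proof of Theorem 2.6.* Define $\mathcal D(H,\mathbf y)$ as follows. Choose independent uniform vertices $u,v$, and obtain $(Y,\chi)$ from Lemma 6.1. Generate the observations from $Y$, run the algorithm, and output $\widetilde\sigma(u)\widetilde\sigma(v)\chi$.

If $\mathbf y=H\mathbf e$ with $\mathbf e$ spread, the expected output is
$$\mathbb E\Big(\frac1n\sum_{u\in V}\widetilde\sigma(u)\sigma_0(u)\Big)^2=\mathbb E(2A-1)^2\ge4\varepsilon^3.$$
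If $\mathbf y$ is uniform, the expected output is zero unless $u$ and $v$ share a row. It is therefore at most $1/L\le\varepsilon^3$. Apply Lemma 6.2 with $\gamma=3\varepsilon^3$, noting that $1/\gamma\le L$. ∎

*Proof of Theorem 2.8.* Suppose an inverter succeeds with inverse-polynomial probability $\varepsilon$. Fix $u,v$ in different rows, obtain $(Y,\chi)$ from Lemma 6.1, and run the inverter on $Y$. If it returns a valid preimage with $s$-coordinate $s'$, output $(-1)^{s'_1(u)+s'_1(v)}\chi$. Otherwise output $0$.

For a uniform $\mathbf y$, the expected output is zero. For the syndrome of a spread vector, it is at least $\varepsilon-2^{-\Omega(L)}$ by Proposition 5.1. Lemma 6.2 with $w=\lceil\sqrt N\rceil$ then contradicts Assumption 2.7. ∎

## 7 Further related work

For two symmetric communities on Poisson points, Abbe, Baccelli, and Sankararaman [1] established a phase transition for partial recovery and gave an efficient algorithm for large intensity. Abbe et al. [2] studied the corresponding synchronization problem on grids. The results of [9, 17, 18, 19, 21] concern exact recovery with logarithmic degrees, where the threshold has an explicit formula. No such formula is available in the setting of Theorem 2.3.

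The closest predecessor of that theorem is [14], which covers general amenable graphs but requires revealed labels and excludes a null set of parameters. Our lattice results show that side information cannot in general be dropped from such statements once edge probabilities may depend on distance. Aizenman and Wehr [4] proved that quenched disorder removes first-order transitions from planar spin systems, for the observable conjugate to the disorder. Here the disorder is the point process, and Lemmas 4.4 and 4.5 extend the conclusion to every target.

The closest predecessor of the hardness results is the work of Applebaum, Ishai, and Kushilevitz [7]. They obtained one-way functions from one step of a cellular automaton under a decoding assumption, in a model that allows different cells to apply different rules. The devices of carrying a bit along a chain of differences, and of hiding partial sums with random masks, come from their randomized encodings [6, 7]. In our setting every site must obey the same rule and have the same distribution, so the code has to come from the random types. Wolfram [25] proposed automata with a single rule as ciphers, using many time steps and without a reduction.

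The equations (3) are a form of regular syndrome decoding [8]. Permuting coordinates to impose a block pattern on the error is a known device; see, for example, [15].

## 8 Conclusions and future directions

Locality alone does not make community recovery tractable. In the plane, Poisson locations remove the gap for every kernel and every target, whereas on a lattice a single fixed kernel can be cryptographically hard.

Several questions remain on the Poisson side. When the model has symmetries, Theorem 2.3 optimally recovers relative labels within any bounded distance, but it does not align them across the whole torus. The proof gives no explicit bound on the window size in terms of $\varepsilon$. We also do not know whether exceptional intensities occur when $d\ge3$.

The parity model was designed for the reduction. It has many types and relies on the periodic boundary, and our recovery result under noise needs logarithmically many samples per pair. It would be interesting to find the smallest number of types that permits a gap, and to decide whether a lattice model can remain hard with bounded degrees and constant noise.
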